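# Sharp Local Minimax Constants for Nonparametric Regression Using External Data That Omit Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** An internal data set of size $n$ records a response and $p$ covariates. An external data set of size $m$, from the same population, records the response and some, but not all, of the covariates. We determine how much the external data can reduce the asymptotic mean integrated square error of nonparametric regression, in the local minimax sense. The results concern Sobolev neighborhoods, of integer order $s>(p+3)/2$, of a smooth regression function whose derivative in an omitted covariate vanishes only on a null set. Suppose that one covariate is omitted, and that the error is independent of the covariates, with a density of Laplace type whose characteristic function decays at order $\beta$. We obtain the exact minimax constant as a function of the limit of $m/n^{1+(2\beta-2)/(2s+p)}$. It is Pinsker's constant when this limit is zero, and is strictly smaller otherwise. The largest gain is given by a volume computed from the level sets of the regression function. A constrained estimator using $O(n^{p/(2s+p)})$ external sample means comes arbitrarily close to the bound. We also prove that there is no gain if independence of the error is not assumed, if two or more covariates are omitted, if the external report has $o(n^{p/(2s+p)})$ bits, or if the error is normal and $m$ is polynomial in $n$.

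**Key words and phrases:** Asymptotic mean integrated square error, data integration, deconvolution, external summary statistics, Pinsker's constant.

## 1. Introduction

A study that measures a new or expensive covariate is usually small. Its response and routine covariates are often also recorded in a registry or an earlier study, which may be much larger but may release only summary statistics. For a finite-dimensional parameter, the use of such information is well developed. Chatterjee et al. (2016) impose it as a constraint on the likelihood, and Hu et al. (2022) derive semiparametric efficiency bounds. We give an efficiency bound for the case in which the target is an entire regression function.

The internal data are $n$ observations of a response $Y$ and a $p$-dimensional covariate $U=(X,Z)$. The external data are $m$ observations of $(Y,X)$. The target is $\mu(u)=\mathrm E(Y\mid U=u)$.

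Dai and Shao (2024) study this problem by constraining a kernel estimator to agree with external least squares coefficients. Their estimator has the usual convergence rate. Under conditions on the bandwidths, its asymptotic mean integrated square error (AMISE) is smaller than that of the standard kernel estimator. This compares two particular estimators, and the limiting distribution in their Theorem 1 does not involve $m$. It therefore leaves three questions open. Can external data improve on the *best* use of the internal data? By how much? How large must the external study be?

We answer these questions in the local minimax sense, over Sobolev neighborhoods of integer order $s>(p+3)/2$. The central regression function is smooth, and its derivative in an omitted covariate is nonzero almost everywhere. No shape restriction is imposed. Without external data, the best constant multiplying $n^{-2s/(2s+p)}$ is that of Pinsker (1980); see Nussbaum (1985), Golubev (1991), and Efromovich (1996) for regression and local versions.

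Theorem 1 gives the constant that replaces it when $Z$ is scalar and the error is independent of $U$, with a density that has one singularity, as the Laplace density does. The external sample then carries information on one linear combination of the values of $\mu$ at points that share the same $X$ and the same regression value. The constant falls below Pinsker's exactly when $m$ reaches an explicit power of $n$. If each level is attained at $k$ symmetric points, the largest possible gain multiplies the constant by $(1-1/k)^{2s/(2s+p)}$.

Theorem 2 identifies four situations in which external data leave the constant unchanged. One of them is the model without independence of the error, which is the type of model used by Dai and Shao (2024).

That the law of $Y$ is informative about $\mu$ through deconvolution is the basis of unlinked regression (Carpentier and Schlüter, 2016; Rigollet and Weed, 2019; Balabdaoui et al., 2021). Those papers treat monotone functions and convergence rates. Balabdaoui and Chen (2026) combine linked and unlinked samples in a linear model. Other recent results on auxiliary samples concern linear regression with missing covariates (Risebrow and Berrett, 2026), faster rates for finite-dimensional parameters (Chen, 2026; Tang et al., 2026), and rates for transfer between feature sets (Kwon and Ham, 2026). Efromovich (2011) develops minimax theory for regression with a predictor missing at random. We know of no earlier sharp constant for the present problem.

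Section 2 gives the estimator and the theorems, and Section 3 discusses their scope. The proofs are in the Supplementary Material that follows.

## 2. Methodology and Theory

### 2.1 Model and risk

Let $U$ have density $f$ on $\mathbb U=[0,1]^p$, and let $X$ be its first $q$ components, where $1\le q<p$. Assume that
$$Y=\mu(U)+\varepsilon, \tag{2.1}$$
where $\varepsilon$ is independent of $U$, with mean zero, density $e$, and characteristic function $\varphi$. The two samples are independent, and each is i.i.d. from this population. We work near a center $(\mu_0,f_0,e_0)$ and use the following conditions.

**(A1)** The functions $\mu_0$ and $f_0$ are infinitely differentiable near $\mathbb U$, $f_0>0$, and $\partial\mu_0/\partial u_p\ne0$ almost everywhere. The integer $s$ exceeds $(p+3)/2$.

**(A2)** The density $e_0$ is positive and absolutely continuous, with mean zero, variance $\sigma^2$, finite fourth moment, and finite Fisher information $I=\int e_0'^2/e_0$.

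**(A3)** The density $e_0$ is infinitely differentiable away from zero, and each $e_0^{(j)}/e_0$ is bounded on $\{|y|\ge1\}$. Its characteristic function $\varphi_0$ has no zeros, and $\omega^\beta\varphi_0(\omega)\to c_0\neq0$ as $\omega\to\infty$, for some $\beta>3/2$.

The Laplace density satisfies (A2) and (A3) with $\beta=2$. So does a mixture of centered normal and Laplace densities with any positive weight on the latter. Polynomial decay of $\varphi_0$ is the ordinary smooth case of Fan (1991).

Write $\|D\|^2=\int D^2f_0$, and let $|\nabla^sD|^2$ be the sum of squares of all $p^s$ partial derivatives of order $s$. For fixed $Q>0$, put
$$\mathcal F_\eta=\Big\{\mu:\ \int|\nabla^s(\mu-\mu_0)|^2f_0\le Q,\ \ \|\mu-\mu_0\|\le\eta\Big\}.$$
Let $\mathcal P_\eta$ be the set of models (2.1) with $\mu\in\mathcal F_\eta$ and
$$|f-f_0|\le\eta,\qquad |e-e_0|\le\eta,\qquad|\varphi-\varphi_0|\le\eta|\varphi_0|,\qquad\int y^4e\le2\int y^4e_0 .$$
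The density $f$ need not be smooth. The minimax mean integrated square error is
$$R_{n,m}(\eta)=\inf_{\hat\mu}\sup_{\mathcal P_\eta}\mathrm E\|\hat\mu-\mu\|^2,$$
where $\hat\mu$ may use all individual records in both samples. Let $m$ depend on $n$. We say that *the minimax AMISE is $C$* if
$$\lim_{\eta\to0}\liminf_{n\to\infty}n^{2s/(2s+p)}R_{n,m}(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}n^{2s/(2s+p)}R_{n,m}(\eta)=C.$$
Throughout, $h=n^{-1/(2s+p)}$, so that $h^{2s}=h^{-p}/n$.

### 2.2 Two-step constrained estimation

Until Section 2.4, let $q=p-1$, assume (A1)–(A3), and suppose that
$$|c_0|^2\,m\,n^{-1-(2\beta-2)/(2s+p)}\to\gamma\in[0,\infty]. \tag{2.2}$$

Let $\Psi_0(x,z)=(x,\mu_0(x,z))$. Remove from $\Psi_0(\mathbb U)$ the critical values and the images of boundary points, and call the remaining open set $\mathcal O$. By (A1) and Sard's theorem, $\Psi_0^{-1}(\mathcal O)$ has full measure in $\mathbb U$. Each $w=(x,t)\in\mathcal O$ has finitely many preimages $\zeta_1(w),\dots,\zeta_k(w)$, ordered by $z$. Their number $k=k(w)$ is locally constant, and each branch $\zeta_l$ is smooth.

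For a frequency $\kappa=(\xi,\tau)\in\mathbb R^q\times\mathbb R$, define
$$r_l=\Big(\frac{f_0}{|\partial_z\mu_0|}\Big)^{1/2},\qquad a_l=\big\{|\xi+\tau\nabla_x\mu_0|^2+(\tau\,\partial_z\mu_0)^2\big\}^{s}, \tag{2.3}$$
with all functions evaluated at $\zeta_l(w)$. Put $r=(r_1,\dots,r_k)^\top$ and $A=\mathrm{diag}(a_1,\dots,a_k)$. Let $\rho(w)$ be the density of $(X,Y)$ at $w$ under the center. For $\tau\ne0$, put
$$\alpha=\frac{\gamma|r|^2}{\gamma|r|^2+I\rho|\tau|^{2\beta-2}},\qquad V=\frac1I\Big(\mathrm{Id}-\alpha\frac{rr^\top}{|r|^2}\Big), \tag{2.4}$$
with $\alpha=1$ if $\gamma=\infty$. For finite $\gamma$,
$$V^{-1}=I\,\mathrm{Id}+\gamma|\tau|^{2-2\beta}rr^\top/\rho .$$
The two terms will turn out to be the internal and external information on the $k$ local Fourier coefficients of $\mu$, one from each branch. Finally, for $\lambda>0$, define
$$G_\lambda(w,\kappa)=\min\big\{\mathrm{tr}(LVL^\top):\ (\mathrm{Id}-L)^\top(\mathrm{Id}-L)\preceq\lambda A\big\}, \tag{2.5}$$
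where $L$ ranges over real $k\times k$ matrices. This is the smallest variance of a linear filter whose squared bias is bounded by $\lambda$ times the roughness.

**Tuning.** Fix $\lambda>0$ and a tolerance $\delta\in(0,1/8)$. Choose the following, in order.

1. A finite union $K\subset\mathcal O$ of closed dyadic cubes such that $\mathbb U\setminus\Psi_0^{-1}(K)$ has volume less than $\delta^{1+p/(2s)}$.
2. A radius $\kappa_0$ such that $\lambda A\succeq\mathrm{Id}$ for $w\in K$ and $|\kappa|>\kappa_0$. Then $\tau_0>0$ such that $k(w)$ integrates to less than $\delta$ over $K\times\{|\kappa|\le\kappa_0,\ |\tau|<\tau_0\}$.
3. A power of two $T$ such that $\Psi_0(\mathbb U)\subset(-T,T)^p$ and $\sum_{j\ne0}\rho(x,t+2Tj)\le\delta\rho(x,t)$ on $K$. This is possible by (A3), and is needed only if $\gamma>0$.
4. A smooth, compactly supported $\psi$ with $\int\psi'e_0=1$ and $\int\psi^2e_0\le(1+\delta)/I$. It is obtained by approximating $-e_0'/(Ie_0)$.
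5. A partition of $K$ into dyadic cubes $K_i$ of small side $\ell$, with centers $w_i$, and smooth cutoffs $0\le\chi_i\le1$ supported in their interiors. Each $\chi_i$ equals one on a subcube $K_i'$, large enough that the condition in item 1 also holds for $\bigcup K_i'$.

A subscript $i$ denotes evaluation at $w_i$; thus $r_i$ has entries $r_{il}$. For $\nu\in\Lambda=(2\pi/\ell)\mathbb Z^p$, let $E_\nu(w)=\ell^{-p/2}\exp(\mathrm i\nu^\top w)$.

Split the internal sample into three blocks, the first two of size $\lfloor\delta n\rfloor$. On the first block, fit piecewise polynomials of degree less than $s$ on cubes of side of order $h$, as in Lemma 3. Project the fit onto the convex set $\mathcal F_\eta$ to obtain a pilot $\tilde\mu$. Put $\tilde\varepsilon=Y-\tilde\mu(U)$. Let $\bar\psi$ be the mean of $\psi(\tilde\varepsilon)-\tilde\varepsilon$ over the second block, and let $\mathbb P_n$ denote the mean over the third.

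For small $\eta$, the map $\Psi(x,z)=(x,\tilde\mu(x,z))$ has $k(w_i)$ inverse branches $\tilde\zeta_{il}$ over $K_i$. Define vectors, indexed by $l$,
$$\Theta_{i\nu}(D)=\Big(r_{il}\int\chi_iE_\nu\,(D\circ\tilde\zeta_{il})\Big)_l,\qquad F_{i\nu}(u)=\Big(r_{il}^{-1}(\chi_iE_\nu)(\Psi(u))\,1\{u\in\tilde\zeta_{il}(K_i)\}\Big)_l .$$

**First step.** We estimate $\theta_{i\nu}=\Theta_{i\nu}(\mu-\mu_0)$. The internal estimate is
$$\hat\theta^{\rm int}_{i\nu}=\Theta_{i\nu}(\tilde\mu-\mu_0)+\mathbb P_n\big[F_{i\nu}(U)\{\psi(\tilde\varepsilon)-\bar\psi\}\big].$$
If $\gamma>0$, the external study reports the sample means $S(\nu)$ of $\exp\{\mathrm i(\xi^\top X+\omega Y)\}$ for $\nu=(\xi,\omega)$ in
$$\mathcal N=\big\{\nu\in(\pi/T)\mathbb Z^p:\ h|\xi|\le2\kappa_0,\ \ \tau_0/2\le h|\omega|\le2\kappa_0\big\}.$$
There are $O(h^{-p})$ of them. Their expectations are $\varphi(\omega)c(\nu)$, where $c$ is the characteristic function of $(X,\mu(U))$.

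The unknown factor $\varphi(\omega)$ is common to all $\xi$, a feature also exploited in multichannel blind deconvolution (Xu et al., 1995). Use a subscript $\omega$ for vectors indexed by $\xi$, and put $\check c(\nu)=\mathbb P_n[\exp\{\mathrm i\nu^\top\Psi(U)\}(1+\mathrm i\omega\tilde\varepsilon)]$. Let $\hat c_\omega$ be the Euclidean projection of $\check c_\omega$ onto the disc
$$\{zS_\omega/\varphi_0(\omega):\ z\in\mathbb C,\ |z-1|\le2\eta\}. \tag{2.6}$$
Expand $\chi_i(w)=\sum_{\nu'}\chi_{i\nu'}\exp(\mathrm i\nu'^\top w)$ as a Fourier series on $[-T,T]^p$. The external estimate of $r_i^\top\theta_{i\nu}$ is
$$\hat\theta^{\rm ext}_{i\nu}=r_i^\top\Theta_{i\nu}(\tilde\mu-\mu_0)+\ell^{-p/2}\sum_{|\nu'|\le h^{-1/2}}\chi_{i\nu'}\,\hat d(\nu+\nu'),\qquad \hat d(\nu)=\frac{\hat c(\nu)-\mathbb P_n\exp\{\mathrm i\nu^\top\Psi(U)\}}{\mathrm i\omega}.$$
For $h|\nu|\le\kappa_0$ and $h|\omega|\ge\tau_0$, set
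$$\hat\theta_{i\nu}=\hat\theta^{\rm int}_{i\nu}+\alpha(w_i,h\nu)\,\frac{r_i}{|r_i|^2}\big(\hat\theta^{\rm ext}_{i\nu}-r_i^\top\hat\theta^{\rm int}_{i\nu}\big). \tag{2.7}$$
For other $\nu$, or if $\gamma=0$, set $\hat\theta_{i\nu}=\hat\theta^{\rm int}_{i\nu}$. When $\gamma=\infty$, (2.7) projects onto an external constraint, as in equation (2.6) of Dai and Shao (2024). Here there is one constraint for each location and frequency.

**Second step.** For the frequencies in (2.7), let $L_{i\nu}$ attain the minimum in (2.5) at $(w_i,h\nu)$. Put $L_{i\nu}=0$ if $h|\nu|>\kappa_0$, and $L_{i\nu}=\mathrm{Id}$ in the remaining cases. Define
$$\hat\mu(u)=\mu_0(u)+r_{il}^{-1}\,\mathrm{Re}\sum_{\nu\in\Lambda}(L_{i\nu}\hat\theta_{i\nu})_l\,\overline{E_\nu(\Psi(u))},\qquad u\in\tilde\zeta_{il}(K_i'). \tag{2.8}$$
On the rest of $\mathbb U$, use the piecewise polynomial fit from the third block, with cubes of side about $\delta^{1/(2s)}h$.

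### 2.3 Asymptotic theory

For a function $G(w,\kappa)$, write $\langle G\rangle=(2\pi)^{-p}\int_{\mathcal O}\int_{\mathbb R^p}G\,d\kappa\,dw$.

**Theorem 1.** *Assume (A1)–(A3), $q=p-1\ge1$, and (2.2). Then the minimax AMISE is*
$$C(\gamma)=\inf_{\lambda>0}\{\lambda Q+\langle G_\lambda\rangle\}. \tag{2.9}$$
*With suitable tuning, the estimator (2.8) comes arbitrarily close to this constant. The lower bound holds even if $f=f_0$ and $e=e_0$ are known. For $\gamma=\infty$, it holds even if the law of $(Y,X)$ is also known exactly.*

Thus, to first order, nothing is lost by receiving $O(n^{p/(2s+p)})$ sample means in place of the external records, or by knowing $f$ and $e$ only approximately.

The two ends of the scale have closed forms. Let $\tilde a_1,\dots,\tilde a_{k-1}$ be the eigenvalues of the quadratic form $A$ restricted to the hyperplane $r^\perp$. For $k=2$, for instance, $\tilde a_1=(r_2^2a_1+r_1^2a_2)/|r|^2$. Let $|B_p|$ be the volume of the unit ball in $\mathbb R^p$, and define
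$$\mathcal V=\frac1{|B_p|}\int_{\mathcal O}\int_{\mathbb R^p}\#\{j:\tilde a_j(w,\kappa)\le1\}\,d\kappa\,dw. \tag{2.10}$$
This is a count of degrees of freedom of the kind in Weyl's law. With the $a_l$ in place of the $\tilde a_j$, it equals one.

**Proposition 1.** *Under the conditions of Theorem 1, $C(\gamma)$ is nonincreasing, and $C(\gamma)<C(0)$ for every $\gamma>0$. Moreover,*
$$C(0)=\Big\{\frac{(2s+p)Q}{p}\Big\}^{p/(2s+p)}\Big\{\frac{s|B_p|}{(2\pi)^p(s+p)I}\Big\}^{2s/(2s+p)},\qquad C(\infty)=\mathcal V^{2s/(2s+p)}\,C(0). \tag{2.11}$$
*If $\mu_0(x,\cdot)$ fails to be monotone for some $x$, then $0<\mathcal V<1$.*

The case $m=0$ shows that $C(0)$, which is Pinsker's constant, is the minimax AMISE of the internal data alone. External data therefore help if and only if $\gamma>0$. For a nonmonotone $\mu_0$, no external sample improves the rate, and the largest relative reduction in the constant is exactly $1-\mathcal V^{2s/(2s+p)}$.

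**Example 1** (Symmetric branches). Suppose that $k$ is constant and $a_1=\dots=a_k$. Then (2.5) and (2.10) give
$$G_\lambda=\frac{k-\alpha}{I}\big(1-\sqrt{\lambda a_1}\big)_+^2,\qquad\mathcal V=1-\frac1k,$$
whatever $f_0$ is. The functions $x/2-z^2/4$ and $x/2-z^2/4+\cos(xz)/4$, models M1 and M4 of Dai and Shao (2024), have this property with $k=2$ on $[-1,1]^2$, rescaled to $\mathbb U$. Take $s=3$ and Laplace errors. There is no gain if $m=o(n^{5/4})$. If $m/n^{5/4}\to\infty$, the minimax AMISE is multiplied by $2^{-3/4}$, a reduction of about 41%.

### 2.4 When external data do not help

We now allow any $1\le q<p$. Let $C(0)$ be given by (2.11).

**Theorem 2.** *Assume (A1) and (A2). In each of the following cases, the minimax AMISE is the same with and without the external data.*

*(i) The error is not required to be independent of $U$. In $\mathcal P_\eta$, the conditions on $e$ and $\varphi$ are replaced by $\mathrm E(\varepsilon\mid U)=0$, $\mathrm E(\varepsilon^2\mid U)\le\sigma^2+\eta$, and $\mathrm E(\varepsilon^4\mid U)\le2\int y^4e_0$.*

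*(ii) At least two covariates are omitted, that is, $q\le p-2$.*

*(iii) The external data are available only through a report with at most $M_n$ possible values, where $\log M_n=o(n^{p/(2s+p)})$.*

*(iv) The density $e_0$ is normal, and $m$ is bounded by a power of $n$.*

*The common value is $C(0)$, with $I$ replaced by $\sigma^{-2}$ in case (i). In cases (i) and (ii), this remains true if the law of $(Y,X)$ is known exactly.*

Case (iii) includes any fixed number of regression coefficients reported to $O(\log n)$ digits. Cases (i) and (iii) do not contradict Dai and Shao (2024), who compare two estimators at a fixed smooth function. They show that, in those settings, no use of the external information lowers the first-order minimax risk.

## 3. Discussion

The integrated risk is spread over an order of $n^{p/(2s+p)}$ coefficients, so a first-order gain requires information on a positive fraction of them. The external regression $\mathrm E(Y\mid X)$ is a function of at most $p-1$ variables, and concerns too few. The law of $(Y,X)$ is a function of $p$ variables when exactly one covariate is omitted. Independence of the error links that law to $\mu$. It then determines the fraction $1-\mathcal V$ of the coefficients.

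The results are local and asymptotic. The estimator is tuned to the center and to $s$, $Q$, and $\eta$, although its guarantee is uniform over a neighborhood that does not shrink with $n$. We have not studied data-driven tuning or finite-sample performance, and Theorem 2 does not exclude finite-sample gains. The condition $s>(p+3)/2$ controls a linearization error and may not be necessary. Sharp constants for different internal and external populations, or for several external studies, are not treated here.

## Supplementary Material

### S1. Technical lemmas

Put $J=V^{-1}$ if $\gamma<\infty$, and $J=I\,\mathrm{Id}$ if $\gamma=\infty$. Call a $k\times k$ matrix $\Sigma\succeq0$ *admissible* if either $\gamma<\infty$ or $\Sigma r=0$. Define
$$H(\Sigma)=\mathrm{tr}\{\Sigma(\mathrm{Id}+J\Sigma)^{-1}\}=\min_L\mathrm{tr}\{(\mathrm{Id}-L)\Sigma(\mathrm{Id}-L)^\top+LJ^{-1}L^\top\},$$
which is concave in $\Sigma$. Let $\mathcal S$ be the set of continuous admissible fields $\Sigma(w,\kappa)$ that are even in $\kappa$, with compact support in the set where $w\in\mathcal O$ and no coordinate of $\kappa$ vanishes. Part (b) below is a form of the duality between linear minimax and Bayes estimation (Pinsker, 1980; Pilz, 1986).

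**Lemma 1.** *(a) The function $G_\lambda$ is continuous where $\tau\neq0$, and is nonincreasing in $\gamma$. For $\gamma=0$,*
$$\langle G_\lambda\rangle=\frac{2s^2|B_p|\,\lambda^{-p/(2s)}}{(2\pi)^pI(s+p)(2s+p)}. \tag{S.1}$$
*For $\gamma=\infty$, $\langle G_\lambda\rangle$ is $\mathcal V$ times this value.*

*(b) $C(\gamma)=\sup\{\langle H(\Sigma)\rangle:\ \Sigma\in\mathcal S,\ \langle\mathrm{tr}\,A\Sigma\rangle<Q\}$.*

*Proof.* (a) The feasible matrices in (2.5) are $L=\mathrm{Id}-N(\lambda A)^{1/2}$, where $N$ has operator norm at most one. Continuity follows by compactness. Monotonicity follows because $V$ decreases in $\gamma$.

For $\gamma=0$ or $\infty$, the matrix $IV$ is the projection onto $\mathbb R^k$ or $r^\perp$, respectively. Choose an orthonormal basis $y_j$ of this space that diagonalizes the form $A$, with values $a_j^*$. Then $|Ly_j|\ge(1-\sqrt{\lambda a_j^*})_+$. The vectors $A^{1/2}y_j$ are orthogonal, so one $N$ gives equality for all $j$. Hence
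$$G_\lambda=I^{-1}\sum_j\big(1-\sqrt{\lambda a^*_j}\big)_+^2, \tag{S.2}$$
where $a_j^*=a_j$ for $\gamma=0$, and $a_j^*=\tilde a_j$ for $\gamma=\infty$.

Each $a_j^*$ is homogeneous of degree $2s$ in $\kappa$. Polar coordinates give
$$\int\big(1-\sqrt{\lambda a_j^*}\big)_+^2\,d\kappa=\frac{2s^2\lambda^{-p/(2s)}}{(s+p)(2s+p)}\,\mathrm{vol}\{\kappa:a_j^*\le1\}.$$
By (2.3), $\mathrm{vol}\{a_l\le1\}=|B_p|/|\partial_z\mu_0(\zeta_l)|$. A change of variables gives $\int_{\mathcal O}\sum_l|\partial_z\mu_0(\zeta_l)|^{-1}dw=1$. This proves (a).

(b) At each point,
$$G_\lambda=\sup\{H(\Sigma)-\lambda\,\mathrm{tr}\,A\Sigma:\ \Sigma\text{ admissible}\}. \tag{S.3}$$
For finite $\gamma$, this is Lagrange duality for the convex problem (2.5), in which $L=\mathrm{Id}$ is strictly feasible. For $\gamma=\infty$, apply the same duality within $r^\perp$ and use (S.2).

Near each point there is a continuous admissible field that is almost optimal in (S.3). Glue such fields over a large compact set by a partition of unity, and symmetrize in $\kappa$. Concavity gives
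$$\langle G_\lambda\rangle=\sup_{\Sigma\in\mathcal S}\langle H(\Sigma)-\lambda\,\mathrm{tr}\,A\Sigma\rangle .$$
Let $g(Q)$ be the supremum in (b). Then $g(Q)\le C(\gamma)<\infty$. The function $g$ is concave and nondecreasing, so it has a supergradient $\lambda_0\ge0$ at $Q$. For every $\lambda>\lambda_0$, the last display gives $\langle G_\lambda\rangle\le g(Q)-\lambda_0Q$. Letting $\lambda\downarrow\lambda_0$ gives $C(\gamma)\le g(Q)$. ∎

The next lemma is the van Trees inequality (Gill and Levit, 1995), with an allowance for an arbitrary finite message. Its entropy argument follows Efroimovich (1979); see also Aras et al. (2019).

**Lemma 2.** *Let $\vartheta$ be a bounded random vector and $\mathcal D$ the data. Suppose that the square root of their joint density has a square-integrable weak gradient in $\vartheta$. Suppose also that the second moment matrix of the joint score in $\vartheta$ is at most $\mathcal J\succ0$. Let $B$ be a linear map into a Hilbert space. If $\hat B$ depends on $\mathcal D$ and on a random variable with at most $M$ values, then*
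$$\mathrm E\|\hat B-B\vartheta\|^2\ge\mathrm{tr}(B\mathcal J^{-1}B^*)-2\|B\mathcal J^{-1}B^*\|_{\rm op}\log M .$$

*Proof.* After a linear change of coordinates, $\mathcal J=\mathrm{Id}$, and $B^*B$ is diagonal with entries $b_1\ge\dots\ge b_N\ge b_{N+1}=0$. By projection, we may take $\hat B=B\hat\vartheta$.

Stam's (1959) inequality states that a density on $\mathbb R^j$ whose Fisher information has trace $F$ has entropy at least $(j/2)\log(2\pi\mathrm e\,j/F)$. Apply it to the law of $(\vartheta_1,\dots,\vartheta_j)$ given $\mathcal D$ and the other coordinates. Here $\mathrm EF\le j$. By Jensen's inequality, the conditional entropy is at least $(j/2)\log(2\pi\mathrm e)$.

Conditioning also on the message lowers this by at most $\log M$. The normal law maximizes entropy for a given second moment, so
$$\sum_{a\le j}\mathrm E(\hat\vartheta_a-\vartheta_a)^2\ge j\exp(-2j^{-1}\log M)\ge j-2\log M .$$
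Multiply by $b_j-b_{j+1}$ and sum over $j$. ∎

**Lemma 3.** *Let $\check\mu$ be the least squares fit by piecewise polynomials of degree less than $s$, on cubes of side $b\asymp h$, from $n'\asymp n$ internal observations. Set $\check\mu=0$ unless the empirical squared norm on this space is within a factor of two of $\|\cdot\|^2$. For small $\eta$, uniformly over $\mathcal P_\eta$ and over sets $W\subset\mathbb U$,*
$$\mathrm E\|\check\mu-\mu\|^4=O(h^{4s}),\qquad\mathrm E\int_W(\check\mu-\mu)^2f_0\le C_1\Big\{b^{2s}+\frac{\mathrm{vol}(W)}{n'b^p}\Big\}$$
*for large $n$, where $C_1$ depends only on $s$, $Q$, and the center.*

*Proof.* Since $n'b^p$ grows as a power of $n$, Bernstein's inequality on each cube shows that the norm condition fails with probability smaller than any power of $n$. Suppose that it holds.

The Bramble–Hilbert lemma gives a piecewise polynomial $\mu_b$ with $\|\mu-\mu_b\|\lesssim b^s$ and $\sup|\mu-\mu_b|\lesssim b^{s-p/2}$. Given the design, the norm of the bias is bounded by a constant times the sum of the population and empirical norms of $\mu-\mu_b$. Its fourth moment is therefore $O(b^{4s}+b^{4s-p}/n')=O(b^{4s})$.

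At each point, the stochastic part is a weighted sum of $O(n'b^p)$ errors, with weights $O\{1/(n'b^p)\}$. Its second and fourth moments are $O\{(n'b^p)^{-1}\}$ and $O\{(n'b^p)^{-2}\}$. Integration completes the proof. ∎

### S2. Proof of Theorem 1: upper bound

Fix $\lambda$, $\delta$, and tuning items 1–4. In this section, $o(\cdot)$ refers to the iterated limit $n\to\infty$, then $\eta\to0$, then $\ell\to0$, uniformly over $\mathcal P_\eta$. Constants depend on $\ell$ only in terms that are already negligible under the first two limits. We call an array *negligible* if its expected sum of squares, over the indices in use, is $o(h^{2s})$.

**Step 1: the pilot.** Since $s>1+p/2$, the Sobolev embedding into $C^1$ is compact. Thus $\mathcal F_\eta$ shrinks to $\mu_0$ in $C^1$ as $\eta\to0$. Consequently, the branches $\tilde\zeta_{il}$ exist, exhaust $\Psi^{-1}(K_i)$, and converge in $C^1$ to those of $\Psi_0$.

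Put $\Delta=\mu-\tilde\mu$. Projection onto $\mathcal F_\eta$ does not increase the error. Also, $\sup|\Delta|\lesssim\|\Delta\|^{1-p/(2s)}$ by the Gagliardo–Nirenberg inequality. Lemma 3 and $2s>p+3$ therefore give
$$\mathrm E\|\Delta\|^2\lesssim h^{2s},\qquad\mathrm E\|\Delta^2\|^2\lesssim h^{4s-p}=o(h^{2s+3}). \tag{S.4}$$

On branch $l$ over $K_i$, the image of $f$ under $\Psi$ has density $r_{il}^2\{1+o(1)\}$. With the pilot held fixed, Parseval's identity gives, for every $D$,
$$\sum_{i,\nu}|\Theta_{i\nu}(D)|^2\lesssim\|D\|^2,\qquad\sum_{i,\nu}\big|\mathrm E\{F_{i\nu}(U)D(U)\}-\Theta_{i\nu}(D)\big|^2=o(\|D\|^2). \tag{S.5}$$

**Step 2: roughness.** We claim that
$$\sum_{i,\nu}\theta_{i\nu}^*A(w_i,\nu)\theta_{i\nu}\le Q+o(1). \tag{S.6}$$
Let $D=\mu-\mu_0$, and let $P_{il}$ be the Jacobian matrix of $\Psi_0$ at $\zeta_l(w_i)$. Then $a_l(w_i,\nu)=|P_{il}^\top\nu|^{2s}$. By Parseval's identity, the left side of (S.6) is
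$$\sum_{i,l}r_{il}^2\int\big|\nabla^s\{\chi_i\,(D\circ\tilde\zeta_{il})\}[P_{il},\dots,P_{il}]\big|^2dw,$$
where $P_{il}$ is applied in each of the $s$ arguments of the derivative.

Expand the derivative by the chain rule. The Jacobian of $\tilde\zeta_{il}$ times $P_{il}$ is $\mathrm{Id}+o(1)$. Hence the term containing $\nabla^sD$ contributes at most $\{1+o(1)\}\int|\nabla^sD|^2f_0$.

In the variable $u$, every other term is a bounded function times either $D$ or a product
$$\nabla^{j_0}(\nabla D)\,\nabla^{j_1}(\nabla\tilde\mu)\cdots\nabla^{j_a}(\nabla\tilde\mu),\qquad j_0<s-1,\quad j_0+\dots+j_a\le s-1 .$$
Apply Hölder's inequality and the Gagliardo–Nirenberg bound
$$\|\nabla^jg\|_{L^{2(s-1)/j}}\lesssim(\sup|g|)^{1-j/(s-1)}\|g\|_{H^{s-1}}^{j/(s-1)} .$$
The $L^2$ norm of the product is at most a constant times a positive power of $\sup|\nabla D|$. This tends to zero with $\eta$, which proves (S.6).

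**Step 3: the internal estimate.** Given the pilot, Taylor's theorem gives
$$\mathrm E\{\psi(\tilde\varepsilon)\mid U\}=\mathrm E\psi(\varepsilon)+\{1+o(1)\}\Delta(U),\qquad\mathrm{var}\{\psi(\tilde\varepsilon)\mid U\}\le(1+\delta)/I+o(1).$$
It follows that $\mathrm E\{\bar\psi-\mathrm E\psi(\varepsilon)\}^2=o(\mathrm E\|\Delta\|^2)+O(1/n)=o(h^{2s})$. By (S.4) and (S.5), the bias of $\hat\theta^{\rm int}_{i\nu}$ given the first two blocks is negligible.

The components of $F_{i\nu}$ have disjoint supports, so $\mathrm EF_{i\nu}F_{i\nu}^*\preceq\{1+o(1)\}\mathrm{Id}$. The conditionally centered part of $\hat\theta^{\rm int}_{i\nu}$ therefore has covariance at most
$$\frac{1+4\delta+o(1)}{nI}\,\mathrm{Id}. \tag{S.7}$$

Steps 4 and 5 are needed only for $\gamma>0$. In that case, $m|\varphi(\omega)|^2\gtrsim nh^2$ on $\mathcal N$.

**Step 4: the unknown error law.** With the pilot fixed, put $d(\nu)=\mathrm E[\exp\{\mathrm i\nu^\top\Psi(U)\}\Delta(U)]$. Taylor's theorem, and Bessel's inequality in $x$, give
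$$c(\nu)=\mathrm E\exp\{\mathrm i\nu^\top\Psi(U)\}+\mathrm i\omega d(\nu)+\mathrm{rem}(\nu),\qquad|\mathrm{rem}_\omega|^2\lesssim\omega^4\|\Delta^2\|^2. \tag{S.8}$$

Let $c^\circ_\omega=S_\omega/\varphi(\omega)$ and $N_\omega=c_\omega^\circ-c_\omega$. The disc (2.6) contains $c^\circ_\omega$. If $c^\circ_\omega=0$, then $\hat c_\omega=c_\omega^\circ$. Otherwise, put $y=c^\circ_\omega/|c^\circ_\omega|$. The diameter of the disc and the contraction property of projections give
$$|\hat c_\omega-c^\circ_\omega|\lesssim\min\big\{\eta|c^\circ_\omega|,\ |y^*(\check c_\omega-c_\omega^\circ)|\big\}.$$
If $|c_\omega|\le\eta^{-1/2}|N_\omega|$, use the first bound. If not, $y$ is within $2\eta^{1/2}$ of the nonrandom unit vector $y_0=c_\omega/|c_\omega|$, and we use the second. Taking $y_0=0$ when $c_\omega=0$, we obtain in both cases
$$|\hat c_\omega-c_\omega^\circ|\lesssim\eta^{1/2}|N_\omega|+|y_0^*N_\omega|+|y^*(\check c_\omega-c_\omega)| .$$

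A trigonometric polynomial in $X$ with a unit coefficient vector has bounded second moment. Also, $y$ is independent of the internal sample, and $\check c_\omega$ has conditional mean $c_\omega-\mathrm{rem}_\omega$. The three terms thus have mean squares of orders at most
$$\eta h^{-q-2}/n,\qquad h^{-2}/n,\qquad h^{-2}/n+h^{-4}\mathrm E\|\Delta^2\|^2 .$$
There are $O(1/h)$ values of $\omega$, each of size of order $1/h$. By (S.4) and $p\ge2$,
$$\sum_\omega\omega^{-2}\mathrm E|\hat c_\omega-c^\circ_\omega|^2\lesssim\eta h^{2s}+\frac1{nh}+h^{-3}\mathrm E\|\Delta^2\|^2=o(h^{2s}). \tag{S.9}$$

**Step 5: the external estimate.** The sampling errors of $\omega^{-1}\mathbb P_n\exp\{\mathrm i\nu^\top\Psi(U)\}$ have total variance $O(h^{2-p}/n)$. Together with (S.4), (S.8), and (S.9), this shows that
$$\hat d(\nu)-d(\nu)-\frac{S(\nu)-\mathrm ES(\nu)}{\mathrm i\omega\varphi(\omega)}$$
is negligible. Convolution with the absolutely summable coefficients $\chi_{i\nu'}$ preserves this property. The coefficients with $|\nu'|>h^{-1/2}$ have total size smaller than any power of $h$.

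Now $r_i^\top F_{i\nu}=(\chi_iE_\nu)\circ\Psi$, so that
$$r_i^\top\mathrm E\{F_{i\nu}(U)\Delta(U)\}=\ell^{-p/2}\sum_{\nu'}\chi_{i\nu'}d(\nu+\nu').$$
By (S.5), the error $\hat\theta^{\rm ext}_{i\nu}-r_i^\top\theta_{i\nu}$ is a negligible array plus the centered external sample mean of $W_{i\nu}(X,Y)$, where
$$W_{i\nu}(w)=E_\nu(w)\sum_{|\nu'|\le h^{-1/2}}\frac{\chi_{i\nu'}\exp(\mathrm i\nu'^\top w)}{\mathrm i(\omega+\omega')\varphi(\omega+\omega')} .$$

By (A3), $\mathrm i\omega\varphi_0(\omega)W_{i\nu}-\chi_iE_\nu$ tends to zero uniformly as $n\to\infty$ and $\eta\to0$. Here $\chi_i$ is extended periodically. The law of $(X,Y)$ tends to its central law in total variation, and the choice of $T$ controls the periodic copies of $\chi_i$. With $\tau=h\omega$, the variance of the sample mean is therefore at most
$$\frac{\{1+\delta+o(1)\}\rho_i}{m\omega^2|\varphi_0(\omega)|^2}=\frac1n\Big\{\frac{(1+\delta)\rho_i|\tau|^{2\beta-2}}{\gamma}+o(1)\Big\}. \tag{S.10}$$

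**Step 6: the risk.** Given the first two blocks, the centered terms in Steps 3 and 5 are independent. Substitute (S.7) and (S.10) in (2.7). Apart from a negligible array, $\hat\theta_{i\nu}-\theta_{i\nu}$ is conditionally centered, with covariance at most
$$n^{-1}\{(1+4\delta)V(w_i,h\nu)+o(1)\,\mathrm{Id}\}.$$

The matrices $L_{i\nu}$ are uniformly bounded, and each satisfies the constraint in (2.5). By (S.6) and the homogeneity of $A$,
$$\sum_{i,\nu}|(\mathrm{Id}-L_{i\nu})\theta_{i\nu}|^2\le\lambda h^{2s}\{Q+o(1)\}.$$
The variances form a Riemann sum over the lattice $h\Lambda$, whose cells have volume $(2\pi h/\ell)^p$. Frequencies with $|\tau|<\tau_0$ are bounded by (S.7) and the choice of $\tau_0$. Hence
$$\mathrm E\sum_{i,\nu}|L_{i\nu}\hat\theta_{i\nu}-\theta_{i\nu}|^2\le h^{2s}\big\{\lambda Q+(1+4\delta)(\langle G_\lambda\rangle+\delta/I)+o(1)\big\}.$$

By Parseval's identity, this also bounds the risk of (2.8) on $\bigcup\tilde\zeta_{il}(K'_i)$. The remaining set is independent of the third block, and has volume at most $\delta^{1+p/(2s)}$ for small $\eta$. By Lemma 3, it contributes at most $C_2\delta h^{2s}$, where $C_2$ does not depend on the tuning. Letting $\delta\to0$ and minimizing over $\lambda$ proves the upper bound. ∎

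### S3. Proof of Theorem 1: lower bound

Set $f=f_0$ and $e=e_0$, and fix $\eta>0$. Take $\Sigma\in\mathcal S$ and $Q'$ with $\langle\mathrm{tr}\,A\Sigma\rangle<Q'<Q$. By Lemma 1(b), it suffices to obtain the lower bound $\langle H(\Sigma)\rangle$.

Cover the $w$-support of $\Sigma$ by dyadic cubes $K_i$ of side $\ell$, inside a fixed compact subset of $\mathcal O$. Choose smooth cutoffs $0\le\chi_i\le1$ supported in their interiors, with $\int\chi_i^2\ge(1-\ell)\ell^p$. In this section, $o(\cdot)$ refers to $n\to\infty$ followed by $\ell\to0$.

**Step 1: the prior.** The functions $g_\nu(w)=\ell^{-p/2}(\cos\nu^\top w+\sin\nu^\top w)$, for $\nu\in\Lambda$, form an orthonormal basis on each $K_i$. They satisfy $g_\nu^2+g_{-\nu}^2=2\ell^{-p}$. Put $\Sigma_{i\nu}=\Sigma(w_i,h\nu)$, and define vector-valued functions
$$v_i^\circ=n^{-1/2}\sum_\nu\Sigma_{i\nu}^{1/2}\vartheta_{i\nu}\,g_\nu,\qquad v_i=\chi_iv_i^\circ .$$
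The parameter $\vartheta$ collects the vectors $\vartheta_{i\nu}$ for which $\Sigma_{i\nu}\ne0$. Its dimension is $O(h^{-p})$. Consider the conditions
$$\sup|\nabla^jv_i^\circ|\le h^{s-j}\log n\ \ (0\le j\le s),\qquad\frac1n\sum_{i,\nu}\big|A(w_i,\nu)^{1/2}\Sigma_{i\nu}^{1/2}\vartheta_{i\nu}\big|^2\le Q',\qquad|\vartheta|\le n. \tag{S.11}$$
They can be written as $N(\vartheta)\le1$, for a norm $N$ whose Lipschitz constant is polynomial in $n$.

Suppose first that $\vartheta$ is standard normal. Then $\nabla^jv_i^\circ$ has pointwise variance $O(h^{2s-2j})$. The middle expression in (S.11) is a sum of independent chi-square variables with weights $O(h^p)$, and its mean is $\langle\mathrm{tr}\,A\Sigma\rangle+o(1)$. Gaussian tail bounds on a polynomial grid, and chi-square concentration, give the following for small $\ell$ and some $c>0$: the event $N(\vartheta)>1-c$ has probability smaller than any power of $n$.

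Multiply the normal density by $\min[1,\{1-N(\vartheta)\}_+/c]^2$ and normalize. The resulting prior is supported on (S.11). Its information matrix is at most $\{1+o(1)\}\mathrm{Id}$, because the multiplier differs from one only on that event and its square root has a polynomial Lipschitz constant.

**Step 2: the regression functions.** For $u=(x,z)\in\zeta_l(K_i)$, let $\mu_\vartheta(u)$ be the solution $t$ of
$$\int_{\mu_0(u)}^t r_l^2(x,t')\,dt'=r_{il}\,v_{il}(x,t). \tag{S.12}$$
Elsewhere put $\mu_\vartheta=\mu_0$. Under (S.11), $v_i$ tends to zero in $C^1$. Thus (S.12) defines an increasing smooth change of the variable $t$, which is the identity near the boundary of $K_i$.

This choice makes the external law exactly linear in $\vartheta$. On branch $l$, the pair $(X,\mu_0(U))$ has density $r_l^2$. By (S.12), the pair $(X,\mu_\vartheta(U))$ has density $r_l^2-r_{il}\partial_tv_{il}$. Summing over branches, its density on $K_i$ is
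$$|r(w)|^2-\partial_t\{r_i^\top v_i(w)\}. \tag{S.13}$$

Let $D_{il}=(\mu_\vartheta-\mu_0)\circ\zeta_l$, and write $w^+=(x,t+D_{il}(w))$ for $w=(x,t)$. Equation (S.12) has the form $D_{il}(w)=\Phi(w^+,v_{il}(w^+))$, where $\Phi$ is smooth and $\Phi(w,v)=r_{il}v/r_l^2(w)+O(v^2)$. Repeated differentiation and (S.11) give $\nabla^jD_{il}=O(h^{s-j}\log n)$ for $j\le s$. They also give, uniformly,
$$D_{il}=\frac{r_{il}}{r_l^2}\,v_{il}+o(h^s),\qquad\nabla^sD_{il}(w)=\Big(\frac{r_{il}}{r_l^2}\,\chi_i\nabla^sv_{il}^\circ\Big)(w^+)+o(1). \tag{S.14}$$
Indeed, each omitted term contains an additional factor $O(h\log n)$.

The map $w\mapsto w^+$ has Jacobian $1+o(1)$. Compose with the smooth map $\Psi_0$ and apply Parseval's identity, as in (S.6). This gives
$$\int|\nabla^s(\mu_\vartheta-\mu_0)|^2f_0\le Q'+o(1).$$
Thus $\mu_\vartheta\in\mathcal F_\eta$ throughout the support of the prior, for small $\ell$ and large $n$.

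**Step 3: information.** Let a dot denote differentiation in a direction $\dot\vartheta$. By (S.12), $\dot\mu_\vartheta=r_{il}\dot v_{il}/(r_l^2-r_{il}\partial_tv_{il})$, evaluated at $(x,\mu_\vartheta(u))$. The internal information in this direction is therefore
$$nI\|\dot\mu_\vartheta\|^2\le\{I+o(1)\}\sum_{i,\nu}|\Sigma_{i\nu}^{1/2}\dot\vartheta_{i\nu}|^2. \tag{S.15}$$

If $\gamma=\infty$, admissibility gives $r_i^\top v_i=0$. By (S.13), the law of $(X,Y)$ does not depend on $\vartheta$ at all.

Now let $\gamma<\infty$, so that $m$ is polynomial in $n$. The density $\rho_\vartheta$ of $(X,Y)$ tends uniformly to $\rho$. By (A2) and (A3), $e_0(y-t)\asymp e_0(y)$ for bounded $t$, and hence $\rho_\vartheta(x,y)\gtrsim e_0(y)$. By (S.13), the external information is
$$m\int\Big\{e_0*\partial_t\sum_ir_i^\top\dot v_i\Big\}^2\Big/\rho_\vartheta, \tag{S.16}$$
where the convolution is in the last coordinate.

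Use a smooth cutoff at zero to write $e_0=e_1+e_2$. Take the support of $e_1$ so short that $e_1*\partial_t(r_i^\top\dot v_i)$ is supported inside $K_i$. The function $e_2$ is smooth, with $|e_2^{(j)}|\lesssim e_0$ for every $j$.

All frequencies in $v_i^\circ$ have $|\omega|\asymp1/h$. Repeated integration by parts bounds the $e_2$ term inside the braces by a constant times $h^a|\dot\vartheta|e_0(y)$, for every $a$. Its contribution to (S.16) is $o(|\dot\vartheta|^2)$.

Regard $K_i$ as a torus. The operator $e_1*\partial_t$ has a bounded Fourier multiplier. By (A3) and the rapid decay of the transform of $e_2$, this multiplier has modulus $\{|c_0|+o(1)\}|\omega|^{1-\beta}$ at the frequencies in use. It changes by a factor $1+o(1)$ under shifts of size at most $h^{-1/2}$.

Expand $\chi_i$ in its rapidly convergent Fourier series. It follows that interchanging this operator with multiplication by $\chi_i$ produces an $L^2$ error $o(h^{\beta-1}n^{-1/2}|\dot\vartheta|)$. Since $\chi_i\le1$, Parseval's identity and (2.2) bound (S.16) by
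$$\sum_{i,\nu}\frac{\gamma|h\omega|^{2-2\beta}}{\rho_i}\big(r_i^\top\Sigma_{i\nu}^{1/2}\dot\vartheta_{i\nu}\big)^2+o(|\dot\vartheta|^2).$$

Adding (S.15) and the prior information shows that, for every $\gamma$, Lemma 2 applies with
$$\mathcal J=\{1+o(1)\}\bigoplus_{i,\nu}\big\{\mathrm{Id}+\Sigma_{i\nu}^{1/2}J(w_i,h\nu)\Sigma_{i\nu}^{1/2}\big\}.$$

**Step 4: the risk.** Let $B\vartheta=(v_{il})_{i,l}$, with the sum of squared $L^2$ norms as the squared norm. Evenness in $\nu$, the identity for $g_\nu^2+g_{-\nu}^2$, and a Riemann sum give
$$\mathrm{tr}(B\mathcal J^{-1}B^*)=h^{2s}\{\langle H(\Sigma)\rangle+o(1)\},\qquad\|B\mathcal J^{-1}B^*\|_{\rm op}=O(1/n). \tag{S.17}$$
Given any $\hat\mu$, estimate $v_{il}$ by $(r_l^2/r_{il})\{(\hat\mu-\mu_0)\circ\zeta_l\}$. By (S.14), the resulting error has norm at most $\{1+o(1)\}\|\hat\mu-\mu_\vartheta\|+o(h^s)$. Lemma 2 with $M=1$ now gives
$$\liminf_{n\to\infty}h^{-2s}R_{n,m}(\eta)\ge\langle H(\Sigma)\rangle .$$
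This completes the proof of Theorem 1. ∎

### S4. Proof of Proposition 1

Monotonicity follows from Lemma 1(a). Substituting (S.1) in (2.9) and minimizing over $\lambda$ gives both formulas in (2.11).

Let $\lambda$ be the minimizer for $\gamma=0$, and take $L=\mathrm{diag}\{(1-\sqrt{\lambda a_l})_+\}$. This matrix is feasible in (2.5) for every $\gamma$, and optimal for $\gamma=0$. For $\gamma>0$, its variance is lower by $\alpha|Lr|^2/(I|r|^2)$. That quantity is positive on a set of positive measure. Hence $C(\gamma)<C(0)$, and in particular $\mathcal V<1$.

If some $\mu_0(x,\cdot)$ is not monotone, then an open set of points $w$ has at least two preimages. Almost all of this set lies in $\mathcal O$, so (2.10) gives $\mathcal V>0$. ∎

### S5. Proof of Theorem 2

In the preceding constructions, let $x$ denote the first $p-1$ coordinates of $u$, and put $\gamma=0$.

The upper bound in Section S2 then uses only the internal sample and conditions (A1) and (A2). In case (i), replace $\psi(\tilde\varepsilon)-\bar\psi$ by $\tilde\varepsilon$. Then (S.7) holds with $\sigma^2$ in place of $1/I$, and Lemma 3 is unchanged. It remains to prove the lower bounds.

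We use one modification of Section S3. Fix a coordinate $w_j$, and replace each $\chi_ig_\nu$ by $\partial_j(\chi_i\tilde g_\nu)$, where $\tilde g_\nu$ is the trigonometric antiderivative of $g_\nu$ in $w_j$. Then $\int v_{il}\,dw_j=0$.

By the definition of $\mathcal S$, $|\nu_j|\asymp1/h$. The modification therefore adds to $v_i$ a field of the same form, smaller by a factor $O(h)$. Include the corresponding supremum bounds for this field in (S.11). The estimates in (S.14), (S.15), and (S.17) are unaffected.

*Case (i).* Make the modification in the coordinate $t$. In place of (S.12), put $D=(r_{il}v_{il}/r_l^2)\circ\Psi_0$ on $\zeta_l(K_i)$, put $D=0$ elsewhere, and let $\mu_\vartheta=\mu_0+D$. The conclusions in (S.14) hold with $w^+=w$.

For $\delta>0$, approximate $y/\sigma^2$ by a bounded, compactly supported $\psi$ such that
$$\int\psi e_0=0,\qquad\int y\psi e_0=1,\qquad\int\psi^2e_0\le(1+\delta)/\sigma^2 .$$
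Let $t_i$ be the last coordinate of $w_i$. For $u\in\zeta_l(K_i)$, give $Y$ the conditional density
$$e_0\{y-\mu_0(u)\}+D(u)\,(\psi e_0)(y-t_i).$$
Elsewhere keep the central conditional density. For large $n$, this is a positive density with mean $\mu_\vartheta(u)$, and it satisfies the moment conditions in (i).

On each branch, $\int Df_0\,du_p=r_{il}\int v_{il}\,dt=0$. Hence the law of $(X,Y)$ does not depend on $\vartheta$. The internal information satisfies (S.15), with $(1+\delta)/\sigma^2$ in place of $I$. Complete the argument of Section S3, and let $\delta\to0$.

*Case (ii).* Make the modification in the coordinate $u_{p-1}$, which the external study does not record. Integrating (S.13) over that coordinate shows that the law of $(X,\mu_\vartheta(U))$ does not depend on $\vartheta$. Neither does the law of $(X,Y)$, and Section S3 applies with no external information.

*Case (iii).* Apply Lemma 2 with the internal sample as $\mathcal D$ and the report as the message. By (S.17), the lower bound is reduced by $O(n^{-1}\log M_n)=o(h^{2s})$.

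*Case (iv).* In (S.16), take $e_1=0$. For some constant $c$ and every $a$, integration by parts bounds the expression in braces by a constant times
$$h^a|\dot\vartheta|\exp\{-y^2/(2\sigma^2)+c|y|\}.$$
Also, $\rho_\vartheta\gtrsim\exp\{-y^2/(2\sigma^2)-c|y|\}$. Since $m$ is polynomial in $n$, the external information is $o(|\dot\vartheta|^2)$. The lower bound for $\gamma=0$ follows. ∎
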